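# Rotation invariant algorithms cannot learn the signal without the noise: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotation invariant algorithms learn sparse targets poorly from noisy labels, even when there are more examples than features. Warmuth, Kotłowski, Jones and Amid proved that on $md$ examples in dimension $d$, labeled by one feature plus noise of variance $\sigma^2$, every such algorithm has error at least $\frac{d-1}{d}\frac{\sigma^2}{\sigma^2+m}$. Their proof passes to a Bayesian problem on the sphere and imports a theorem comparing its optimal predictor with ridge regression.

We give a self-contained proof that uses one derivative and the Cauchy–Schwarz inequality. It yields the slightly larger bound $\frac{(d-1)\sigma^2}{(d-1)\sigma^2+md}$ for the same class of algorithms, including nonlinear and randomized ones. The argument also covers i.i.d. inputs and logistic labels.

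---

A neural net with a fully connected first layer, trained by gradient descent from an isotropic Gaussian initialization, has no preferred coordinate system for its inputs. This rotation invariance is a handicap when the target is a single input feature. The first lower bounds of this kind concern samples smaller than the dimension (Ng, 2004; Warmuth and Vishwanathan, 2005; Warmuth et al., 2021). The main theorem of Warmuth et al. (2024, Theorem 2) shows that label noise keeps the handicap in place for larger samples.

Their proof has three stages. First, the error is bounded by the Bayes risk for a target drawn uniformly from the unit sphere. Second, a theorem of Marchand (1993), in the form given by Dicker (2016), shows that this risk is close to the risk of ridge regression. Third, the ridge risk is computed. The difficulty lies in the second stage, because the posterior mean on the sphere is hard to analyze.

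We bypass all three stages and work with the given algorithm directly. Suppose that after $n$ examples it puts average weight $a$ on the target feature. If the target is tilted toward an irrelevant feature $j$, invariance makes the average weight vector tilt by the same angle. The algorithm sees the tilt only through the labels, so it must also respond to the part of the noise that looks like feature $j$. This forces $\mathbb E[\hat w_j^2]\ge a^2\sigma^2/n$ for each of the $d-1$ irrelevant weights. The error is therefore at least
$$(1-a)^2+(d-1)\frac{\sigma^2}{n}\,a^2,$$
and minimizing over $a$ gives the theorem. The complete proof is in Appendices A and B. It involves no prior, posterior or comparison estimator.

**Additional related work:** Our key step is the classical Cramér–Rao calculation for biased estimators, which we carry out in full. Hodges and Lehmann (1951) used this calculation to bound risks. The closest predecessor in method is Stein (1956), who applied it to spherically symmetric estimators of a normal mean and obtained a differential inequality in the length of the mean. We keep only the directions tangent to the sphere, where symmetry determines the derivative and just one unknown number remains. Information inequalities in tangent directions are also known (Gorman and Hero, 1990; Hendriks, 1991), as are Bayesian versions on manifolds (Jupp, 2010). Our contribution is the observation that this calculation alone gives the full lower bound, with a better constant.

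Warmuth et al. (2024) remark informally that invariant algorithms pick up signal and noise equally fast. Theorem 1 below makes their remark quantitative. The conference version of their paper is Warmuth et al. (2025). Ghosh et al. (2026) extend the Bayesian approach to logistic regression. They too use a Cramér–Rao inequality, but apply it to the spherical posterior in a local chart, together with curvature and concentration estimates. Appendix D obtains their rate for the expected loss without those estimates.

## 1 The lower bound method

### 1.1 Invariance and the noisy sparse problem

A training set consists of an input matrix $X\in\mathbb R^{n\times d}$, with one example per row, and a label vector $y\in\mathbb R^n$. From these, a *learning algorithm* produces a prediction $\hat y(x\mid X,y)\in\mathbb R$ for each $x\in\mathbb R^d$. It is *rotation invariant* if
$$\hat y(Ux\mid XU^\top,y)=\hat y(x\mid X,y)\tag{1}$$
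for all $x,X,y$ and all orthogonal $U$. The algorithm may use a random seed that is independent of the data, and then (1) is only required in distribution. All maps are assumed measurable.

The random matrix $X$ is *rotationally symmetric* if $XU^\top$ is distributed like $X$ for every orthogonal $U$. With $e_1,\dots,e_d$ the standard basis, the labels are
$$y=Xe_1+\xi,\qquad \xi\sim N(0,\sigma^2I_n)\text{ independent of }X.\tag{2}$$
We take $\sigma>0$, since the bounds are trivial otherwise.

### 1.2 Lower bound for weights that rotate with the input

We first treat deterministic rules that return a weight vector $\hat w=\hat w(X,y)\in\mathbb R^d$. Such a rule is *equivariant* if
$$\hat w(XU^\top,y)=U\hat w(X,y)\quad\text{for all orthogonal }U.\tag{3}$$
It only needs to be defined for $X$ in the support of the input distribution.

**Theorem 1.** *Let $X$ be rotationally symmetric with $\mathbb E[X^\top X]=nI_d$, and let $y$ follow (2). Every bounded equivariant rule satisfies*
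$$\mathbb E[\hat w_j^2]\ \ge\ \frac{\sigma^2}{n}\,\big(\mathbb E[\hat w_1]\big)^2\qquad\text{for }j=2,\dots,d,\tag{4}$$
*and consequently*
$$\mathbb E\|\hat w-e_1\|^2\ \ge\ \frac{(d-1)\sigma^2}{(d-1)\sigma^2+n}.$$

The proof in Appendix A rotates the target from $e_1$ toward $e_j$ and differentiates the mean of $\hat w_j$ with respect to the angle. The result is the identity
$$\mathbb E\big[\hat w_j\;\xi^\top Xe_j\big]=\sigma^2\,\mathbb E[\hat w_1].\tag{5}$$
In words, each irrelevant weight covaries with the noise in exact proportion to the amount of signal learned. Cauchy–Schwarz turns (5) into (4).

### 1.3 Lower bound for least-squares regression

We now turn to the problem of Warmuth et al. (2024). Draw a $d\times d$ orthogonal matrix $V$ from the Haar measure and put $H=\sqrt d\,V$, with rows $h_1^\top,\dots,h_d^\top$. The input matrix $X=[H;\dots;H]$ has $m$ blocks, so $n=md$. The test input is a uniformly chosen row of $H$, labeled with fresh noise. The *error* is the excess squared loss
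$$\operatorname{err}(\hat y)=\frac1d\sum_{k=1}^d\big(\hat y(h_k\mid X,y)-h_k^\top e_1\big)^2 .$$

**Theorem 2.** *Let $d,m\ge1$, let $X=[H;\dots;H]$ as above, and let $y$ follow (2). Every rotation invariant algorithm satisfies*
$$\mathbb E[\operatorname{err}(\hat y)]\ \ge\ \frac{(d-1)\sigma^2}{(d-1)\sigma^2+md}\ \ge\ \frac{d-1}{d}\,\frac{\sigma^2}{\sigma^2+m},$$
*where the expectation is over $V$, the noise and the seed.*

The last expression is the bound of Warmuth et al., and the second inequality is strict for $d\ge2$. The proof in Appendix B applies Theorem 1 to the weight vector that interpolates the $d$ test predictions. Appendix C gives the same bound for i.i.d. inputs.

Theorem 1 also implies the bound on the Bayes risk that the original proof derives from Marchand's theorem. Indeed, the posterior mean for the uniform prior on the sphere is bounded and equivariant, and it has the same risk at every unit target.

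## 2 Upper bounds

Two simple algorithms put the lower bound in context. Both calculations follow Warmuth et al. (2024). In the setting of Theorem 2, the least-squares solution is $X^\top y/n=e_1+\zeta$ with $\zeta\sim N(0,\frac{\sigma^2}{n}I_d)$.

Ridge regression is rotation invariant and returns $\hat w=a(e_1+\zeta)$ for a constant $a$. It therefore meets (4) with equality. Its expected error is $(1-a)^2+d\sigma^2a^2/n$, and the best choice of $a$ gives
$$\frac{d\sigma^2}{d\sigma^2+n}.$$
This is our lower bound with $d$ in place of $d-1$. The gap comes from the variance of $\hat w_1$, which our proof discards.

Without invariance one can return the basis vector $e_j$ for which the $j$th coordinate of $e_1+\zeta$ is largest. A wrong choice costs $2$ and requires $\zeta_j-\zeta_1\ge1$ for some $j\ge2$. By the Gaussian tail bound and a union bound, the expected error is at most $2(d-1)\exp(-n/(4\sigma^2))$. For fixed $m$ and $\sigma$ this vanishes as $d$ grows, while the bound of Theorem 2 tends to $\sigma^2/(\sigma^2+m)$.

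## 3 Open problems

Theorem 1 depends on the inputs only through $\mathbb E[X^\top X]$. For $n<d$ and $\sigma\to0$ it therefore misses the noise-free bound $1-n/d$. Is there an equally short argument that uses the spectrum of $X^\top X$ and is nearly sharp in both regimes? Our proof also needs a continuous family of symmetries to differentiate along. It would be useful to have a counterpart of (5) for finite groups, such as permutations of the features.

## Appendix A. Proof of the lower bound Theorem 1

**Proof.** Let $\mu(w)=\mathbb E[\hat w(X,Xw+\xi)]$ be the mean weight vector when the target is $w$, and put $a=\mu_1(e_1)=\mathbb E[\hat w_1]$. Since $XU^\top$ is distributed like $X$, equivariance gives
$$\mu(Uw)=\mathbb E\big[\hat w(XU^\top,\,XU^\top Uw+\xi)\big]=U\mu(w).$$
Fix $j\ge2$, take $w=e_1$, and let $U$ be the rotation by angle $t$ in the plane of $e_1$ and $e_j$. The $j$th coordinate reads
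$$\mu_j(e_1\cos t+e_j\sin t)=a\sin t+\mu_j(e_1)\cos t.\tag{6}$$

With $\varphi$ the density of $\xi$, we have $\mu_j(w)=\mathbb E_X\int\hat w_j(X,y)\,\varphi(y-Xw)\,dy$. Only the density depends on $w$, so
$$\nabla\mu_j(w)=\sigma^{-2}\,\mathbb E\big[\hat w_j(X,Xw+\xi)\,X^\top\xi\big].\tag{7}$$
(The inner integral is a Gaussian convolution of a bounded function, so it can be differentiated under the integral sign. Its gradient is continuous in $w$ and bounded by the integrable quantity $\sigma^{-1}\|X\|_F\sup|\hat w_j|$, so the derivative also passes through $\mathbb E_X$.)

Differentiating (6) at $t=0$ and using (7) gives identity (5):
$$\mathbb E\big[\hat w_j\;\xi^\top Xe_j\big]=\sigma^2a.$$
Now $\mathbb E[(\xi^\top Xe_j)^2]=\sigma^2\,\mathbb E\|Xe_j\|^2=\sigma^2n$. Cauchy–Schwarz therefore yields $\sigma^4a^2\le\sigma^2n\,\mathbb E[\hat w_j^2]$, which is (4).

Finally, set $c=(d-1)\sigma^2/n$. Using Jensen's inequality on the first coordinate and (4) on the others,
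$$\mathbb E\|\hat w-e_1\|^2\ \ge\ (1-a)^2+ca^2\ \ge\ \frac{c}{1+c},$$
because the quadratic is smallest at $a=1/(1+c)$. ∎

## Appendix B. Proof of the lower bound Theorem 2

**Proof.** Clip each prediction $\hat y(x\mid X,y)$ to the interval $[-\|x\|,\|x\|]$, which contains $x^\top e_1$, and then average over the seed. Neither step increases the expected error, the second by Jensen's inequality. Since $\|Ux\|=\|x\|$ and equal distributions have equal means, the new algorithm satisfies (1) exactly. So we may assume that $\hat y$ is deterministic and $|\hat y(x\mid X,y)|\le\|x\|$.

Define
$$\hat w(X,y)=\frac1d\sum_{k=1}^d\hat y(h_k\mid X,y)\,h_k .$$
Replacing $X$ by $XU^\top$ replaces each $h_k$ by $Uh_k$ and, by (1), leaves its coefficient unchanged. Hence $\hat w$ is equivariant. The vectors $h_k/\sqrt d$ form an orthonormal basis, so
$$h_k^\top\hat w=\hat y(h_k\mid X,y),\qquad \|\hat w\|^2\le d,\qquad \operatorname{err}(\hat y)=\|\hat w-e_1\|^2 .$$
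By invariance of the Haar measure, $X$ is rotationally symmetric. Also $X^\top X=md\,I_d$, so Theorem 1 with $n=md$ gives the first inequality. The second follows from $(d-1)\sigma^2+md\le d(\sigma^2+m)$. ∎

## Appendix C. Lower bound for i.i.d. inputs

**Theorem 3.** *Let the $n$ training inputs and the test input $x$ be i.i.d. from a rotationally symmetric distribution with covariance $I_d$, and let $y$ follow (2). Every rotation invariant algorithm satisfies*
$$\mathbb E\big[(\hat y(x\mid X,y)-x^\top e_1)^2\big]\ \ge\ \frac{(d-1)\sigma^2}{(d-1)\sigma^2+n}.$$

**Proof.** Clip and average as in Appendix B, and put $\hat w(X,y)=\mathbb E_x[\hat y(x\mid X,y)\,x]$. Since $Ux$ is distributed like $x$, (1) implies (3). The coordinates of $x$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\|\hat w\|^2\le\mathbb E_x[\hat y^2]\le d,\qquad \|\hat w-e_1\|^2\le\mathbb E_x\big[(\hat y-x^\top e_1)^2\big].$$
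Since $\mathbb E[X^\top X]=nI_d$, Theorem 1 applies. ∎

For linear predictors, $d\ge12$ and $m=n/d$, Warmuth et al. (2024, Appendix C) state the bound $\big(\sigma^2/(\mathrm e(\sigma^2+m/2))\big)^{d/(d-1)}$, using a separate Fano-type argument. That quantity is at most $\frac{2}{\mathrm e}\frac{\sigma^2}{\sigma^2+m}$. In the same range Theorem 3 gives at least $\frac{11}{12}\frac{\sigma^2}{\sigma^2+m}$, so it implies their bound.

## Appendix D. Lower bound for logistic labels

Let $s(u)=1/(1+\exp(-u))$, and let $\kappa=\mathbb E[s'(g)]>0$ for $g\sim N(0,1)$.

**Theorem 4.** *Let the $n$ training inputs and the test input be i.i.d. $N(0,I_d)$. Label each input $x$ independently by $1$ with probability $s(x^\top w^\star)$ and by $0$ otherwise, where $\|w^\star\|=1$. Every rotation invariant algorithm that predicts a probability $\hat y\in[0,1]$ has expected excess log loss at least*
$$2\kappa^2\,\frac{d-1}{d-1+\kappa n}.$$

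**Proof.** By invariance we may take $w^\star=e_1$. By Pinsker's inequality, the excess log loss at $x$ is at least $2(\hat y-s(x^\top e_1))^2$. Averaging $\hat y$ over the seed does not increase the expectation of this square, so we may assume that $\hat y$ is deterministic.

The rule $\hat w=\kappa^{-1}\mathbb E_x[\hat y(x\mid X,y)\,x]$ is bounded and equivariant, as in Appendix C. Gaussian integration by parts gives $\mathbb E_x[s(x^\top e_1)\,x]=\kappa e_1$. By Bessel's inequality, the expected excess loss is therefore at least $2\kappa^2\,\mathbb E\|\hat w-e_1\|^2$.

Again let $\mu(w)$ be the mean of $\hat w$ under target $w$. Given $X$, the label distribution depends only on $Xw$, so (6) still holds. The integral over $y$ is now a finite sum whose gradient is bounded by a constant times $\|X\|_F$, so we may differentiate as before. This gives
$$\mathbb E[\hat w_jS_j]=\mathbb E[\hat w_1],\qquad S_j=\sum_{i=1}^n\big(y_i-s(X_{i1})\big)X_{ij},\qquad j\ge2 .$$
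The summands are independent with mean zero, and they have variance $\kappa$ because $s(1-s)=s'$. Cauchy–Schwarz gives (4) with $1/\kappa$ in place of $\sigma^2$. The last step of Appendix A then yields $\mathbb E\|\hat w-e_1\|^2\ge(d-1)/(d-1+\kappa n)$. ∎
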